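\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Xn}{\mathds{X}_{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ksum}{\kappa_{\mathrm{sum}}}
\newcommand{\ksep}{\kappa_{\mathrm{sep}}}
\newcommand{\kpdi}{\kappa_{\mathrm{PDI}}}

\begin{document}

\title{Optimal sample sizes of kernel interaction tests:\\ PDI kernels versus sums of Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations the best kernel of a given class needs to detect a weak interaction among $n$ variables. For two variables, sums of Kronecker products reach the Neyman--Pearson sample size, up to a constant factor, against every local alternative. For $n\geq3$ variables with $d+1$ values each this fails. Against most interactions, the best sum needs about $d^{n/2-1}$ times as many observations, whereas an explicit positive definite independent (PDI) kernel stays within a factor that does not depend on $d$. The lower bound covers dHSIC, distance multivariance and the radial PDI kernels. By a L\'evy--Khintchine type representation, it also covers every kernel independence test that is defined for any number of variables and ignores constant ones. Finally, we construct exceptional interactions against which all PDI kernels lose a power of $d$.
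\end{abstract}

\tableofcontents

\section{Introduction}

Distance covariance \citep{SRB}, the Hilbert--Schmidt Independence Criterion (HSIC) \citep{GBSS} and their versions for several variables \citep{SGB,Pfister,BKS,Liu} share one design. A probability $P$ on $\Xn=X_1\times\dots\times X_n$ is turned into an interaction $T[P]$, such as $P-P_1\times\dots\times P_n$ or the Lancaster or Streitberg measure, and one evaluates
\begin{equation}\label{design}
\int_{\Xn}\int_{\Xn}(-1)^k\,\I(x,y)\,dT[P](x)\,dT[P](y).
\end{equation}
Here $k$ is the order of the interaction and $\I$ is a Kronecker product of kernels on the factors.

\citet{Guella24} developed the theory of \eqref{design} for a much larger class, the PDI$_k$ kernels. Of the product structure they retain only $n$-symmetry, the invariance under the exchange of $x_i$ and $y_i$ for each single $i$. That theory tells when a kernel gives a valid test. It leaves open whether the new kernels give \emph{better} tests, and its explicit examples reduce to mixtures of Kronecker products. We answer this question.

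We compare tests against the alternatives $(1+\varepsilon h)Q$, where $Q$ is a product probability and $h$ is a unit vector in an $r$-dimensional space $V$ of interactions of all $n$ variables. As $\varepsilon\to0$, the test \eqref{design} needs about $\kappa(\I,V)/\varepsilon^2$ observations, where the \emph{cost} $\kappa(\I,V)$ is a noise to signal ratio. No test of any kind succeeds with much fewer than $\sqrt r/\varepsilon^2$. Write $\ksum$ and $\kpdi$ for the optimal costs over finite sums of Kronecker products and over PDI$_k$ kernels.

For two variables and a single alternative $h$ with singular values $s_j$, we obtain
\begin{equation}\label{intro2}
\ksum(h)=\kpdi(h)=\sqrt{\frac{3}{1+2\sum_j s_j^4}}<\sqrt3 .
\end{equation}
Thus some sum of HSIC statistics is always within a constant factor of the Neyman--Pearson test.

Our main result, Theorem \ref{main}, shows that this is special to two variables. If each variable takes $d+1$ values and $V$ is chosen at random, then with high probability, and up to factors depending only on $n$,
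\begin{equation}\label{intromain}
\ksum(V)\asymp d^{n/2}\min\{1,r/d\},\qquad \kpdi(V)\asymp\sqrt r .
\end{equation}
For $r=1$ the ratio is $d^{n/2-1}$. For $r=d$, no sum of products improves on the order $d^{n/2}$ of a $\chi^2$ test that ignores $V$, while a PDI$_k$ kernel is minimax optimal. For fixed $d\geq10$ and $r=1$, the gain is exponential in the number of variables.

Earlier work on the choice of kernel optimizes within families of products \citep{OKC,Xu}, or proves minimax rates over smoothness classes \citep{Albert,Berrett}. We know of no earlier bound on the efficiency of arbitrary sums of products or of general PDI kernels. Several of our tools come from entanglement theory, where the two classes correspond to separable states and to states fixed by all partial transposes. That positivity of the partial transpose is far weaker than separability in high dimension was shown, in terms of volume, by \citet{AS}. Other borrowed ideas are credited where they are used.

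Section \ref{prelim} fixes the notation, and Section \ref{size} justifies the cost as a measure of sample size. In Section \ref{two} we prove \eqref{intro2}.

In Section \ref{several} we prove \eqref{intromain}, with the lower bound valid for a wider class that we call separable kernels. We also show that some choices of $V$ must be excluded: for them, $n$-symmetry itself costs a power of $d$.

In Section \ref{anyn} we prove that, for $n>k$, separability is forced on any family of kernels that is defined for all $n$ and is unaffected by constant variables. The loss in \eqref{intromain} therefore cannot be avoided by any such family.

Two appendices contain a limit theorem and a random matrix estimate. The recurring symbols are listed in Table \ref{tab}.

\section{Preliminaries and Notation}\label{prelim}

Throughout, $2\leq k\leq n$ and the $X_i$ are compact metric spaces, possibly finite. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $\succeq$ for the positive semidefinite order, and $\Pi_V$ for the orthogonal projection on $V$. Unless stated otherwise, $C$ is a positive absolute constant whose value may change.

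\begin{table}[htbp]
\centering
\caption{Recurring symbols}\label{tab}
\begin{tabular}{lp{9.5cm}}
$\mathfrak M_k$, $\mathcal M_k$, $T$ & Spaces of measures and interactions of order $k$ (Subsection \ref{inter}).\\
$\En$ & Bilinear form of a kernel (Definition \ref{adm}).\\
$H$, $E$, $A_\I$, $\Gamma_i$ & Spaces of alternatives, operator of a kernel, partial transposes (Subsection \ref{oper}).\\
$\ksum$, $\ksep$, $\kpdi$ & Optimal costs of three classes of kernels (Definition \ref{cost}).
\end{tabular}
\end{table}

\subsection{Probability interactions and their kernels}\label{inter}

Let $\mathfrak M_k$ be the space of finite signed measures on $\Xn$ whose marginals on fewer than $k$ coordinates all vanish, and $\mathcal M_k$ its finitely supported elements. For a partition $\pi$ of $\{1,\dots,n\}$, let $P_\pi$ be the product of the marginals $P_F$, $F\in\pi$. An \emph{interaction of order $k$} is a map from probabilities to $\mathfrak M_k$ of the form
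\[
T[P]=P+\sum_\pi a_\pi P_\pi ,
\]
where only partitions with all blocks of size less than $k$ occur. Examples are $P-P_1\times\dots\times P_n$ for $k=2$, the Lancaster and Streitberg interactions for $k=n$, and the interactions $\Lambda_k^n$ of \citet{Guella25}. More are given in \citet{Guella26}. We fix one such $T$.

If $Q$ is a product probability, then $T[Q]$ is a multiple of $Q$ of mass zero, so it vanishes. Adding an element of $\mathfrak M_k$ changes none of the terms $P_\pi$. Hence
\begin{equation}\label{linear}
T[Q+\mu]=\mu\qquad\text{if }\mu\in\mathfrak M_k\text{ and }Q+\mu\geq0 .
\end{equation}

\begin{definition}\label{adm}
For a continuous symmetric kernel $\I:\Xn\times\Xn\to\R$, put $\En(\mu,\mu')=(-1)^k\iint\I\,d\mu\,d\mu'$ and $\En(\mu)=\En(\mu,\mu)$. The kernel is \textbf{admissible} if $\En(\mu)\geq0$ on $\mathcal M_k$. It is \textbf{PDI$_k$} if it is admissible and $n$-symmetric.
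\end{definition}

We recall the embedding of \citet{Guella24}, which does not need $n$-symmetry. Given a base point $x_0$, there is a measure $\mu_k^n[x,x_0]\in\mathcal M_k$ equal to $\delta_x$ plus a fixed combination of Dirac masses at points that take fewer than $k$ coordinates from $x$ and the rest from $x_0$. For admissible $\I$, the kernel $\En(\mu_k^n[x,x_0],\mu_k^n[y,x_0])$ is continuous and positive definite (PD), and it differs from $(-1)^k\I$ by terms that integrate to zero on $\mathfrak M_k$. Its feature map $\phi$ is continuous, takes values in a separable Hilbert space, and satisfies
\begin{equation}\label{embed}
\En(\mu,\mu')=\langle\mu(\phi),\mu'(\phi)\rangle,\qquad\mu,\mu'\in\mathfrak M_k .
\end{equation}

\subsection{Separable kernels}

A matrix on $(\mathbb C^d)^{\otimes n}$ is \emph{separable} if it is a nonnegative combination of matrices $uu^*$ with $u=u_1\otimes\dots\otimes u_n$ a unit vector. Equivalently, it is a sum of tensor products of positive semidefinite matrices. This cone has a compact base, so it is closed.

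\begin{definition}\label{sep}
An admissible kernel is \textbf{separable} if, for any $d$ and any signed measures $\mu_i^1,\dots,\mu_i^d$ of mass zero on $X_i$, the matrix of $\En$ on the products $\mu_1^{j_1}\times\dots\times\mu_n^{j_n}$ is separable.
\end{definition}

By weak approximation it suffices to check finitely supported measures. Among admissible kernels, separability is therefore preserved by sums, mixtures and pointwise limits. It is also preserved by composing each variable with a continuous map.

\begin{example}\label{examples}
The following admissible kernels are separable.
\begin{enumerate}
\item[$(i)$] $(-1)^k$ times a Kronecker product of PD kernels and, for $k=n$, a Kronecker product of conditionally negative definite (CND) kernels.
\item[$(ii)$] $(-1)^k$ times the restriction of a continuous translation invariant PD kernel on a Euclidean space.
\item[$(iii)$] $g(\gamma_1,\dots,\gamma_n)$, where the $\gamma_i$ are continuous CND kernels vanishing on the diagonal, $g$ is continuous on $[0,\infty)^n$, and $\prod_{i\in F}\partial_i\,g$ is completely monotone whenever $|F|=k$. These include the radial PDI$_k$ kernels of \citet{Guella25}.
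\end{enumerate}
\end{example}

\begin{proof}
Case $(i)$ is immediate and $(ii)$ follows from Bochner's theorem. In $(iii)$, the function $(-1)^{n-k}\partial_1\cdots\partial_ng$ is completely monotone, hence the Laplace transform of a positive measure $\rho$ on $[0,\infty)^n$. Integration over a box gives, modulo functions of fewer than $n$ variables,
\[
(-1)^kg(t)=\int\prod_{i=1}^n\frac{e^{-w_it_i}-1}{w_i}\,d\rho(w),
\]
with the factor $-t_i$ when $w_i=0$. By Schoenberg's theorem, $(e^{-w_i\gamma_i}-1)/w_i$ is positive semidefinite on measures of mass zero.
\end{proof}

\subsection{Kernels as operators}\label{oper}

Fix $Q=Q_1\times\dots\times Q_n$ and let $H_i$ be the space of real functions of mean zero in $L^2(Q_i)$. Then $L^2(Q)=\bigoplus_FH_F$, where $H_F=\bigotimes_{i\in F}H_i$. Put $H_{\geq k}=\bigoplus_{|F|\geq k}H_F$ and $H=H_1\otimes\dots\otimes H_n$. If $f\in H_{\geq k}$, then $fQ\in\mathfrak M_k$. By \eqref{embed}, an admissible kernel defines a positive semidefinite trace class operator $A_\I$ on $H_{\geq k}$ through
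\[
\langle f,A_\I f'\rangle=\En(fQ,f'Q).
\]
If $\I$ is $n$-symmetric and $f_j,f_j'\in H_j$, then for each $i$
\begin{equation}\label{swap}
\langle\otimes_jf_j,\,A_\I\otimes_jf'_j\rangle\ \text{ is unchanged when $f_i$ and $f_i'$ are exchanged.}
\end{equation}

We write $E=E_1\otimes\dots\otimes E_n\cong(\R^d)^{\otimes n}$, where $E_i\subset H_i$ is spanned by $d$ orthonormal continuous functions. For variables with $d+1$ values one can take $E=H$. The partial transpose $\Gamma_i$ is the linear map on matrices over $E$ that transposes the $i$th tensor factor. It preserves the Hilbert--Schmidt inner product.

\section{The sample size of a kernel interaction test}\label{size}

Let $\hat P_N$ be the empirical measure of $N$ independent observations, and let $S_N=N\,\En(T[\hat P_N])$. For a bounded unit vector $h\in H$ and $t\geq0$, consider the alternatives $P_N=(1+th/\sqrt N)Q$. The next lemma is proved in Appendix \ref{applimit}.

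\begin{lemma}\label{limit}
Let $\I$ be admissible, and let $\lambda_j,e_j$ be the eigenvalues and orthonormal eigenvectors of $A_\I$. The alternatives $P_N$ are contiguous to $Q$, and under them $S_N$ converges in distribution to
\[
S(t)=\sum_j\lambda_j\,(Z_j+t\langle h,e_j\rangle)^2,
\]
where the $Z_j$ are independent standard normal variables.
\end{lemma}

Fix $0<\alpha<\beta<1$ and suppose that $A_\I\neq0$, so that $S(t)$ has a continuous law. Let $z$ be the $(1-\alpha)$-quantile of $S(0)$. The test rejects when $S_N$ exceeds a threshold, which may depend on the data but must converge to $z$ in probability under $Q$. Its limiting power is $\Pr(S(t)>z)$.

\begin{definition}\label{cost}
Let $V\subset H$ be a space of bounded functions of dimension $1\leq r<\infty$. The \textbf{cost} of an admissible kernel is
\[
\kappa(\I,V)=\frac{\|A_\I\|_2}{\min\{\langle h,A_\I h\rangle:h\in V,\ \|h\|=1\}},
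\]
and is infinite if the denominator vanishes. Its infima over separable kernels and over PDI$_k$ kernels are $\ksep(V)$ and $\kpdi(V)$. Its infimum over kernels for which $(-1)^k\I$ is a finite sum of Kronecker products of real continuous PD kernels is $\ksum(V)$. When $V=\R h$ we write $h$ in place of $V$.
\end{definition}

Clearly $\ksep\leq\ksum$ and $\kpdi\leq\ksum$. Every cost is at least $\sqrt r$, because $\|A\|_2\geq\|\Pi_VA\Pi_V\|_2$.

The following result is in the spirit of the classical theory of quadratic tests \citep{Gregory}. Its second part is the usual minimax argument \citep{IS}.

\begin{theorem}\label{pitman}
There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following properties.
\begin{enumerate}
\item[$(i)$] If $t^2\geq C\kappa(\I,V)$, the limiting power is at least $\beta$ for every unit $h\in V$. If $t^2\leq\kappa(\I,V)/C$, it is less than $\beta$ for some unit $h\in V$.
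\item[$(ii)$] If any sequence of tests has asymptotic size at most $\alpha$ under $Q$ and asymptotic power at least $\beta$ for every unit $h\in V$, then $t^2\geq\sqrt r/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $A=A_\I$ by $\|A\|_2=1$, and put $u=t^2\langle h,Ah\rangle$. Then $S(t)=S(0)+Y+u$, where $Y$ is centered, uncorrelated with $S(0)$, and has variance $4t^2\|Ah\|^2\leq4u$. The variance of $S(0)$ is $2$, so $z\leq\Ex S(0)+\sqrt{2/\alpha}$. For large $u$, Chebyshev's inequality gives
\[
\Pr(S(t)\leq z)\leq\frac{2+4u}{(u-\sqrt{2/\alpha})^2}\leq1-\beta .
\]
The characteristic function $\varphi$ of $S(0)$ satisfies $|\varphi(s)|=\prod_j(1+4\lambda_j^2s^2)^{-1/4}\leq(1+4s^2)^{-1/4}$. By the inequality of \citet{Esseen}, an interval of length $\delta$ has probability at most $C\delta\int_{|s|\leq1/\delta}|\varphi(s)|\,ds\leq C\sqrt\delta$. For $0<u\leq1$ we have $\Ex|Y+u|\leq3\sqrt u$, and the choice $\delta=u^{1/3}$ gives
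\[
\Pr(S(t)>z)\leq\alpha+C\sqrt\delta+3\sqrt u/\delta\leq\alpha+Cu^{1/6}.
\]
For $u=0$ the power is $\alpha$. This proves $(i)$.

For $(ii)$, let $h$ and $h'$ be independent, with independent uniform coordinates $\pm r^{-1/2}$ in an orthonormal basis of $V$. For large $N$, the $\chi^2$ divergence of the resulting mixture of sample laws from the null law is
\[
\Ex(1+t^2\langle h,h'\rangle/N)^N-1\leq\cosh(t^2/r)^r-1\leq e^{t^4/(2r)}-1 .
\]
By the Cauchy--Schwarz inequality, the last expression must be at least $(\beta-\alpha)^2$.
\end{proof}

Setting $\varepsilon=t/\sqrt N$ gives the sample size $\kappa(\I,V)/\varepsilon^2$ of the Introduction. The optimization over kernels is a problem about matrices.

\begin{lemma}\label{reduce}
For $V\subset E$, consider the ratio of Definition \ref{cost} for real positive semidefinite matrices $A$ on $E$.
\begin{enumerate}
\item[$(i)$] $\kpdi(V)$ is its infimum over matrices with $\Gamma_iA=A$ for all $i$.
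\item[$(ii)$] $\ksum(V)$ is its infimum over sums of tensor products of real positive semidefinite matrices.
\item[$(iii)$] $\ksep(V)$ is at least its infimum over separable matrices.
\end{enumerate}
\end{lemma}

\begin{proof}
Compressing $A_\I$ to $E$ keeps the denominator and does not increase the numerator. The compression has the stated form, by \eqref{swap} in case $(i)$ and by definition in the other cases. Conversely, let $(e_\omega)$ be the product basis of $E$. The kernel $\I(x,y)=(-1)^k\sum_{\omega,\omega'}A_{\omega\omega'}e_\omega(x)e_{\omega'}(y)$ has operator $A$, extended by zero. In cases $(i)$ and $(ii)$ it belongs to the required class.
\end{proof}

\section{Sums of Kronecker products in two variables}\label{two}

The random signs in the next proof are a real version of the random phases familiar from the robustness of entanglement of pure states, for which see \citet{VT}.

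\begin{theorem}\label{twovar}
Let $n=2$, and let $h=\sum_is_i\,u_i\otimes v_i$ be the singular value decomposition of a bounded unit vector of $H$. With $\sigma=\sum_is_i^4$,
\[
\ksum(h)=\kpdi(h)=\sqrt{3/(1+2\sigma)} .
\]
\end{theorem}

\begin{proof}
Let $A$ be the operator of a PDI$_2$ kernel and $b_{ij}=\langle u_i\otimes v_i,A\,u_j\otimes v_j\rangle$. For $i\neq j$, the compression of $A$ to the span of $u_i\otimes v_j$ and $u_j\otimes v_i$ is positive semidefinite, and by \eqref{swap} its off-diagonal entries equal $b_{ij}$. Its squared Hilbert--Schmidt norm is therefore at least $4b_{ij}^2$. Adding these blocks to the block $(b_{ij})$ gives
\[
\|A\|_2^2\geq\sum_ib_{ii}^2+3\sum_{i\neq j}b_{ij}^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\langle h,Ah\rangle=\sum_{i,j}s_is_jb_{ij}\leq\|A\|_2\sqrt{\sigma+(1-\sigma)/3},
\]
which is the lower bound for $\kpdi(h)$.

For the upper bound, suppose first that $h$ has finite rank. Take independent uniform signs $\epsilon_i$, put $w_{ij}=u_i\otimes v_j+u_j\otimes v_i$, and define
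\[
\xi=\Big(\sum_i\epsilon_i\sqrt{s_i}\,u_i\Big)\otimes\Big(\sum_j\epsilon_j\sqrt{s_j}\,v_j\Big)=h+\sum_{i<j}\epsilon_i\epsilon_j\sqrt{s_is_j}\,w_{ij}.
\]
The operator $A_0=\Ex\,\xi\xi^\top$ is a finite sum of tensor products of positive semidefinite operators, and
\begin{equation}\label{Azero}
A_0=hh^\top+\sum_{i<j}s_is_j\,w_{ij}w_{ij}^\top\succeq hh^\top,\qquad\|A_0\|_2^2=3-2\sigma .
\end{equation}
The operator $A_1=\sum_is_i^2\,u_iu_i^\top\otimes v_iv_i^\top$ satisfies $\langle h,A_1h\rangle=\Tr(A_0A_1)=\|A_1\|_2^2=\sigma$. Thus $A=A_0+2A_1$ has $\langle h,Ah\rangle=1+2\sigma$ and $\|A\|_2^2=3(1+2\sigma)$, as required.

For general $h$, use the operators of its normalized truncations. Their ratios at $h$ converge to the stated value. Finally, each of these operators involves finitely many vectors of $H_1$ and $H_2$. These can be approximated in $L^2$ by continuous functions of mean zero, and the ratio is continuous in $A$.
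\end{proof}

Applying \eqref{Azero} to the slices of a tensor gives a bound for any number of variables.

\begin{corollary}\label{slices}
For every $n\geq2$ and every $V\subset E$ of dimension $r$,
\[
\ksum(V)\leq d^{n/2}\min\{1,\sqrt3\,r/d\}.
\]
\end{corollary}

\begin{proof}
The identity of $E$ gives the bound $d^{n/2}$. Write a unit vector of $E$ as $h=\sum_\omega c_\omega h_\omega\otimes e_\omega$, where the $h_\omega\in E_1\otimes E_2$ are unit vectors and $(e_\omega)$ is the product basis of the other factors. Let $A_\omega$ be the operator \eqref{Azero} of $h_\omega$. Then $\sum_\omega A_\omega\otimes e_\omega e_\omega^\top$ has Hilbert--Schmidt norm at most $\sqrt{3d^{n-2}}$. It dominates the projection on the span of the vectors $h_\omega\otimes e_\omega$, hence it dominates $hh^\top$. Add these operators over an orthonormal basis of $V$.
\end{proof}

\section{PDI kernels and separable kernels in several variables}\label{several}

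We now show that Corollary \ref{slices} has the right order for most $V$, and that PDI$_k$ kernels do much better.

\begin{theorem}\label{main}
Let $n,d\geq2$ and $1\leq r\leq d^n$, and let $V$ be a uniformly random $r$-dimensional subspace of $E$. With probability at least $1-Cd^{-n}$,
\[
\ksep(V)\geq\frac{d^{n/2}}{C}\min\Big\{1,\frac{r}{d\,n\log n}\Big\}
\qquad\text{and}\qquad
\kpdi(V)\leq C\,3^n\sqrt r .
\]
\end{theorem}

The first inequality reflects the fact that a random subspace of small dimension is nearly orthogonal to all product vectors, as in \citet{HLW}. For the second, we symmetrize a matrix comparable to $\Pi_V$ and then restore its positivity at a small price.

We use the following bounds \citep[Theorem II.13]{DS}. For an $m\times m'$ standard Gaussian matrix with $m\geq m'$, each of the events
\begin{equation}\label{gauss}
s_{\max}>\sqrt m+\sqrt{m'}+t,\qquad s_{\min}<\sqrt m-\sqrt{m'}-t
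\end{equation}
for the extreme singular values has probability at most $e^{-t^2/2}$. We also need a real version of an estimate of \citet{Montanaro}, which followed work of \citet{Aubrun}. It is proved in Appendix \ref{appwishart}.

\begin{lemma}\label{wishart}
Let $(g_{ijl})$ be an $a\times b\times c$ standard Gaussian array, and suppose that $L=\sqrt{abc}\geq\max\{a,b,c,2\}$. The symmetric matrix
\begin{equation}\label{Y}
Y_{(i,j),(i',j')}=\sum_{l=1}^cg_{ij'l}\,g_{i'jl}
\end{equation}
satisfies $\|Y\|\leq C_0L$ with probability at least $1-CL^{-8}$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Put $D=d^n$. If $r>D/4$, both optimal costs lie between $\sqrt r$ and $\sqrt D\leq2\sqrt r$, and the result follows. Assume that $r\leq D/4$. Realize $V$ as the column space of a $D\times r$ standard Gaussian matrix $\mathsf G$, and let $W=\mathsf G\mathsf G^\top$. By \eqref{gauss}, outside an event of probability $e^{-D/32}$,
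\begin{equation}\label{WV}
W\succeq(D/16)\,\Pi_V .
\end{equation}

\emph{The bound for separable kernels.} Let $\Theta$ be the maximum of $\|\mathsf G^\top u\|$ over complex unit product vectors $u$. The unit sphere of $\mathbb C^d$ has a $1/(2n)$-net with at most $(5n)^{2d}$ points. Replacing the factors of $u$ one at a time shows that $\Theta$ is at most twice the maximum over products of net points. For fixed $u$, the function $\|\mathsf G^\top u\|$ is $1$-Lipschitz in $\mathsf G$ and has mean at most $\sqrt r$. By Gaussian concentration and a union bound,
\[
\Theta\leq2\sqrt r+2\sqrt{6dn\log(5n)}
\]
outside an event of probability $(5n)^{-dn}\leq1/D$. Every separable $A$ satisfies $\Tr(AW)\leq\Theta^2\Tr A\leq\Theta^2\sqrt D\,\|A\|_2$. With \eqref{WV}, we obtain
\[
\min_{h\in V,\,\|h\|=1}\langle h,Ah\rangle\leq\frac{\Tr(A\Pi_V)}r\leq\frac{C(r+dn\log n)}{r\sqrt D}\,\|A\|_2 .
\]
Lemma \ref{reduce} gives the first inequality.

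\emph{Construction of the PDI kernel.} Split $\{1,\dots,n\}$ into an ordered triple $(F,G,J)$ of disjoint, possibly empty, sets. Let $W_{F,G,J}$ be obtained from $W$ by leaving the factors in $F$ unchanged, transposing those in $G$, and applying $M\mapsto\Tr(M)I$ to those in $J$. Attach to the triple the numbers
\[
a=d^{|F|},\qquad b=d^{|G|},\qquad c=r\,d^{|J|},\qquad\text{and put }L=\sqrt{abc}=\sqrt{rD}.
\]
Regarding $\mathsf G$ as an $a\times b\times c$ array, we have $W_{F,G,J}=Y\otimes I_J$ with $Y$ as in \eqref{Y}. Define
\begin{equation}\label{thekernel}
A=\sum_{(F,G,J):\ c\leq L}W_{F,G,J}+3^nC_0L\,I .
\end{equation}
The map $\Gamma_i$ moves $i$ between $F$ and $G$, and fixes the terms with $i\in J$. As the condition $c\leq L$ involves only $J$, we have $\Gamma_iA=A$ for every $i$.

\emph{Positivity.} With $S_{ij}=e_ie_j^\top+e_je_i^\top$, the map
\[
\Phi(M)=M^\top+\Tr(M)I=\tfrac12\sum_{i,j=1}^dS_{ij}MS_{ij}
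\]
preserves positive semidefiniteness when applied to any tensor factors. It is the symmetric counterpart of the map of \citet{WH}. We sort the terms of \eqref{thekernel} into three disjoint groups.

If $a>L$, then $bc<L$, so every splitting $(G,J)$ of $F^c$ occurs in the sum. For fixed $F$, these terms add up to the result of applying $\Phi$ to the factors of $W$ in $F^c$, which is positive semidefinite. Since $D>L$, this group includes $F=\{1,\dots,n\}$, which contributes $W$ itself.

The terms with $b>L$ have the same sum as those with $a>L$, because $W=W^\top$ implies $W_{F,G,J}=W_{G,F,J}$.

The remaining terms have $a,b,c\leq L$. By Lemma \ref{wishart}, outside an event of probability $C3^nD^{-4}$, each has norm at most $C_0L$. They are then absorbed by the multiple of the identity. Altogether,
\begin{equation}\label{dom}
A\succeq W\succeq(D/16)\,\Pi_V .
\end{equation}

\emph{The norm.} Suppose that $c\leq L$, so that $ab\geq L\geq c$. Let $M$ be $\mathsf G$ rearranged as an $ab\times c$ matrix. By \eqref{gauss}, outside an event of probability $2^ne^{-\sqrt D/2}$, we have $\|M\|\leq3\sqrt{ab}$ for all these $J$. The entries of $Y$ are a permutation of those of $MM^\top$, so
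\[
\|W_{F,G,J}\|_2=\sqrt{c/r}\,\|MM^\top\|_2\leq\sqrt{c/r}\cdot\sqrt c\cdot9ab=9\sqrt r\,D .
\]
Also $\|L\,I\|_2=\sqrt r\,D$. Hence $\|A\|_2\leq(9+C_0)3^n\sqrt r\,D$. Together with \eqref{dom} and Lemma \ref{reduce}, this gives the second inequality. Since $2^n\leq D$, the exceptional events have total probability at most $C/D$.
\end{proof}

The kernel given by \eqref{thekernel} has finite rank. Adding to $(-1)^k\I$ a small multiple of a Kronecker product of integrally strictly positive definite kernels makes $\En$ strictly positive on $\mathfrak M_k$, and changes the cost arbitrarily little. The gain is thus compatible with detecting every $P$ for which $T[P]\neq0$.

\subsection{The price of $n$-symmetry}

In \citet{Guella24}, $n$-symmetry is assumed for convenience. Theorems \ref{twovar} and \ref{main} might suggest that it never costs more than a factor depending on $n$. This is false.

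\begin{theorem}\label{bad}
Let $d\geq2$.
\begin{enumerate}
\item[$(i)$] For $n=2$, there is a subspace $V\subset E$ with $\kpdi(V)\geq d^{1/50}\sqrt{\dim V}/C$.
\item[$(ii)$] For $n\geq3$, there is a unit vector $h\in E$ with $\kpdi(h)\geq d^{1/100}/C$.
\end{enumerate}
\end{theorem}

We construct a matrix that is nearly negative semidefinite although its partial transpose is positive semidefinite. \citet{GS} used strongly regular graphs for the analogous problem about entrywise nonnegative matrices. We transfer such a graph to a tensor product by means of flip operators.

\begin{proof}
Let $q=2^s\geq32$. An elliptic quadric in the projective space of $\mathbb F_q^4$ has $q^2+1$ points, and every plane contains either $1$ or $q+1$ of them \citep{Hirschfeld}. Let $\mathcal O$ be the set of nonzero vectors representing these points, so that $q^3/2\leq|\mathcal O|\leq q^3$. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The nontrivial characters of $\mathbb F_q^4$ are $\psi\circ\ell$, with $\ell$ a nonzero linear form. If the plane $\ell=0$ contains $j$ points of the quadric, then
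\begin{equation}\label{chars}
\sum_{x\in\mathcal O}\psi(\ell(x))=qj-(q^2+1)\in\{q-1,\,-\theta\},\qquad\theta=q^2-q+1 .
\end{equation}

Identify the group $\mathbb F_q^4$ with $\mathbb F_2^{4s}$, and take $E_1=E_2=(\R^{16})^{\otimes4s}$, of dimension $q^{16}$. Let $U_x$ act on $E_1\otimes E_2$ by exchanging the $j$th factors of $E_1$ and $E_2$ for each $j$ with $x_j=1$. This is a representation of $\mathbb F_2^{4s}$ by symmetric matrices. The partial transpose of the flip on $\R^{16}\otimes\R^{16}$ is $ww^\top$, where $w=\sum_ie_i\otimes e_i$. Hence
\[
B=\sum_{x\in\mathcal O}U_x\qquad\text{satisfies}\qquad\Gamma_2B\succeq0 .
\]

Let $\tau$ be the normalized trace. Since $\tau(U_x)\geq0$ for all $x$, we have $\tau(B^2)\geq|\mathcal O|\geq q^3/2$. The vectors fixed by all $U_x$ fill a fraction $(17/32)^{4s}$ of the dimension, and on them $B$ has eigenvalue $|\mathcal O|$. Its other eigenvalues are given by \eqref{chars}. Thus $B=B_+-\theta\Pi_V$, where $B_+$ is the positive part and $V$ the negative eigenspace. As $(17/16)^4<2^{0.36}$,
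\[
\tau(B_+^2)\leq q^2+q^6(17/32)^{4s}\leq2q^{2.36}.
\]
So $\|B_+\|_2^2\leq4q^{-0.64}\|B\|_2^2\leq\|B\|_2^2/2$. It follows that $r=\dim V\geq1$ and
\[
\eta:=\frac{\|B_+\|_2}{\theta\sqrt r}\leq3q^{-0.32}.
\]
If $A\succeq0$ and $\Gamma_2A=A$, then $\Tr(AB)=\Tr(A\,\Gamma_2B)\geq0$. Therefore
\begin{equation}\label{small}
\Tr(A\Pi_V)\leq\theta^{-1}\Tr(AB_+)\leq\eta\sqrt r\,\|A\|_2 ,
\end{equation}
and $\kpdi(V)\geq\sqrt r/\eta$. This is $(i)$ for $d=q^{16}$.

Now let $v_1,\dots,v_r$ be an orthonormal basis of $V$, take $E_3=\R^r$, and put $h=r^{-1/2}\sum_iv_i\otimes e_i$. Let $A\succeq0$ be fixed by $\Gamma_1,\Gamma_2,\Gamma_3$, and let $A'$ be its partial trace over $E_3$. Then $A'\succeq0$, $\Gamma_2A'=A'$ and $\|A'\|_2\leq\sqrt r\|A\|_2$. Using in turn $\Gamma_3A=A$, the positivity of $A$, and \eqref{small} for $A'$,
\[
\langle h,Ah\rangle=\frac1r\sum_{i,j}\langle v_i\otimes e_j,A\,v_j\otimes e_i\rangle\leq\frac1r\sum_{i,j}\langle v_i\otimes e_j,A\,v_i\otimes e_j\rangle=\frac{\Tr(A'\Pi_V)}r\leq\eta\|A\|_2 .
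\]
Thus $\kpdi(h)\geq1/\eta$, and all three dimensions are at most $q^{32}$. For $n>3$, tensor $h$ with unit vectors.

By compression, these bounds persist when the spaces $E_i$ are enlarged. For general $d$, take the largest $q$ with $q^{16}\leq d$ in $(i)$ and with $q^{32}\leq d$ in $(ii)$. Bounded values of $d$ are covered by the constant.
\end{proof}

\section{Kernels defined for any number of variables}\label{anyn}

The kernel \eqref{thekernel} is built for one value of $n$. Tests such as dHSIC are defined for all $n$ at once and, if their base kernel equals $1$ on the diagonal, have the following property.

\begin{definition}
A sequence of admissible kernels $\I_n$ on $X^n$, $n\geq k$, is \textbf{coherent} if, for finitely supported $P$, the value $\En(\Lambda_k^n[P])$ does not change when a constant variable is inserted at any position.
\end{definition}

No symmetry among the variables is assumed. Until Corollary \ref{nogo}, the set $X$ is finite. Let $\mathcal K$ be the compact set of Hermitian positive semidefinite matrices indexed by $X$ with unit diagonal, and let $\mathbf 1\in\mathcal K$ be the matrix of ones. For a real measure $\mu$ on $X^m$, put
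\[
K[\mu]=\sum_{x,y}K^{\otimes m}(x,y)\,\mu(x)\mu(y)\geq0 .
\]

The next lemma is a form of the de Finetti theorem of \citet{Stormer}. We follow the method of \citet{CFS}.

\begin{lemma}\label{definetti}
Let $p_m$ be PD kernels on $X^m$, $m\geq0$. Suppose that whenever $x_i=y_i$, the value $p_m(x,y)$ equals the value of $p_{m-1}$ with the $i$th coordinate deleted. Then $p_m=\int K^{\otimes m}d\rho(K)$ for all $m$, for a unique finite positive measure $\rho$ on $\mathcal K$.
\end{lemma}

\begin{proof}
All diagonal entries equal $p_0$, so we may assume $p_0=1$. Choose a basis of the Hermitian matrices that consists of positive semidefinite matrices $M_j$. Conjugating by the inverse square root of their sum, we arrange that $\sum_jM_j=I$. The numbers
\[
|X|^{-m}\Tr\big(p_m\,(M_{j_1}\otimes\dots\otimes M_{j_m})\big)
\]
are nonnegative, and summing over any one index deletes that index. They define a random sequence whose law is invariant under passing to subsequences. By the theorem of \citet{RN}, such a sequence is a mixture of i.i.d. sequences. To each law $(w_j)$ in the mixture attach the Hermitian matrix $K$ with $\Tr(KM_j)=|X|w_j$. This gives $p_m=\int K^{\otimes m}d\rho$ for a compactly supported probability $\rho$ on Hermitian matrices.

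Since $\int K(x,x)\,d\rho=\int K(x,x)^2d\rho=1$, the diagonal of $K$ is $1$ almost surely. For a unit vector $v$,
\[
\int(|X|-v^*Kv)^m\,d\rho=\Tr\big(p_m(I-vv^*)^{\otimes m}\big)\leq\Tr p_m=|X|^m .
\]
Letting $m\to\infty$ through even values shows that $v^*Kv\geq0$ on the support of $\rho$. Uniqueness follows from the Stone--Weierstrass theorem.
\end{proof}

We obtain a L\'evy measure from these finite measures by the gluing argument used for negative definite functions on semigroups \citep{BCR}.

\begin{theorem}\label{LK}
A sequence of admissible kernels on the powers of a finite set is coherent if and only if
\[
\En(\mu)=\En_0(\mu)+\int_{\mathcal K\setminus\{\mathbf 1\}}K[\mu]\,d\nu(K),\qquad\mu\in\mathcal M_k(X^n),\quad n\geq k .
\]
Here $\nu$ is a positive measure independent of $n$. The $\En_0$ are nonnegative quadratic forms that are unchanged by the insertion of a Dirac factor and depend only on the marginals of $\mu$ on $k$ coordinates.
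\end{theorem}

\begin{proof}
Write $\iota\mu$ for $\mu$ with a given Dirac factor inserted. Apply \eqref{linear} with $Q$ uniform, and again with $\iota Q$. It shows that coherence implies $\En(\iota\mu)=\En(\mu)$ on $\mathcal M_k$. The converse holds because $\Lambda_k^{n+1}[\iota P]=\iota\Lambda_k^n[P]$. This identity follows from the expression
\[
\Lambda_k^n[P]=\sum_{|F|\geq k}\int\Big(\prod_{i\in F}(\delta_{x_i}-P_i)\times\prod_{i\notin F}P_i\Big)\,dP(x),
\]
which is the expansion of $\mu_k^n[x,y]$ in \citet[Section 4]{Guella24} integrated against $P$ in $x$ and $\prod_iP_i$ in $y$. Since $K[\iota\mu]=K[\mu]$, the representation is sufficient.

Suppose that the sequence is coherent, and let $\eta\in\mathcal M_k(X^j)$. The product of $\eta$ with any measure belongs to $\mathcal M_k$. By polarization and Lemma \ref{definetti}, there are finite measures $\rho_\eta$ and $\rho'_\eta$ such that, for all $m$ and $x,y\in X^m$,
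\[
\En(\eta\times\delta_x,\eta\times\delta_y)=\int K^{\otimes m}(x,y)\,d\rho_\eta,\qquad
\En(\delta_x\times\eta,\delta_y\times\eta)=\int K^{\otimes m}(x,y)\,d\rho'_\eta .
\]
Let $\zeta\in\mathcal M_k(X^k)$, and evaluate $\En(\eta\times\delta_x\times\zeta,\,\eta\times\delta_y\times\zeta)$ by both formulas. Uniqueness gives
\begin{equation}\label{glue}
K[\zeta]\,d\rho_\eta=K[\eta]\,d\rho'_\zeta .
\end{equation}
Let $\zeta$ range over the $k$-fold powers of $\delta_u-\delta_v$, for $u,v\in X$. The function
\[
w(K)=\sum_\zeta K[\zeta]=\sum_{u,v}\big(2-2\operatorname{Re}K(u,v)\big)^k
\]
vanishes only at $\mathbf 1$. Define $\nu=w^{-1}\sum_\zeta\rho'_\zeta$ on $\mathcal K\setminus\{\mathbf 1\}$. Summing \eqref{glue} over $\zeta$ shows that $d\rho_\eta=K[\eta]\,d\nu$ on this set. Therefore
\[
\En_0(\eta):=\En(\eta)-\int K[\eta]\,d\nu=\rho_\eta(\{\mathbf 1\})
\]
is a nonnegative quadratic form, unchanged by $\iota$. Moreover, $\En(\eta\times\mu)=\int K[\mu]\,d\rho_\eta$ and $K[\eta\times\mu]=K[\eta]K[\mu]$ give
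\begin{equation}\label{local}
\En_0(\eta\times\mu)=\En_0(\eta)\,\mu(X^m)^2 .
\end{equation}

It remains to show that $\En_0$ vanishes on $\mathcal M_{k+1}$. Fix $o\in X$. In $\mu=\sum_x\mu(x)\delta_x$, expand each factor as $\delta_o+(\delta_{x_i}-\delta_o)$. The terms whose differences lie exactly in $F$ add up to a linear function of the marginal $\mu_F$. Hence $\mathcal M_{k+1}$ is spanned by products with at least $k+1$ differences. After the factors $\delta_o$ are deleted, \eqref{local} shows that $\En_0$ vanishes on each such product. The zeros of a nonnegative quadratic form are its radical, which completes the proof.
\end{proof}

For $k=2$ and finite $X$, every coherent kernel measure of dependence is thus a mixture of dHSIC statistics with Hermitian kernels, plus a term that sees only pairs of variables.

\begin{corollary}\label{nogo}
Let $X$ be a compact metric space. In a coherent sequence, every $\I_n$ with $n>k$ is separable. In particular, it obeys the lower bound of Theorem \ref{main}.
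\end{corollary}

\begin{proof}
It suffices to check Definition \ref{sep} on a finite subset of $X$. A product of $n>k$ measures of mass zero lies in $\mathcal M_{k+1}$, so $\En_0$ does not contribute. The matrix of $\En$ is the $\nu$-integral of the matrices of $\frac12(K^{\otimes n}+\overline K^{\otimes n})$, which are separable.
\end{proof}

\section{Discussion and Future Work}

\textbf{Scope of the comparison:} The kernel is fixed while the sample grows, and it may depend on $Q$ and $V$. The lower bounds therefore limit any method that selects a kernel of the class beforehand, for instance from separate training data. The upper bounds show that an efficient kernel exists. They do not account for the data needed to learn it. Kernels that vary with $N$ and alternatives far from independence are not covered.

\textbf{The worst case for PDI kernels:} For $n=3$ and $r=1$, Theorem \ref{bad} and Corollary \ref{slices} place the largest value of $\kpdi$ between $d^{1/100}/C$ and $\sqrt{3d}$. We have not optimized the first exponent, and the true one is open.

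\textbf{Computation:} By Lemma \ref{reduce}, an optimal PDI$_k$ kernel minimizes $\|A\|_2$ subject to $A\succeq0$, $\Gamma_iA=A$ and $\Pi_VA\Pi_V\succeq\Pi_V$. This is a semidefinite program with matrices of size $d^n$. It would be useful to find structured families that keep the gain of Theorem \ref{main} and are cheaper to evaluate.

\appendix

\section{The limit distribution under local alternatives}\label{applimit}

\begin{proof}[Proof of Lemma \ref{limit}]
We work first under $Q$. Put $\Delta=\hat P_N-Q$ and expand $T[Q+\Delta](\phi)$ in the marginals of $\Delta$. The constant term is zero.

A term with $j\geq2$ such marginals is the average, over all $N^j$ tuples of observations, of a bounded Hilbert space valued function that is centered in each argument. In its second moment, a tuple of $2j$ indices contributes only if every index occurs at least twice. There are $O(N^j)$ such tuples, so the second moment is $O(N^{-j})$.

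The linear term is $\Delta(M\phi)$, where $M$ is the identity plus a linear combination of conditional expectations given fewer than $k$ coordinates. The operator $M$ acts on each $H_F$ as a scalar, which is $1$ when $|F|\geq k$. Let $0<|F|<k$ and let $f\in H_F$ be bounded. The measure $(Mf)Q$ is the derivative of $T[(1+\varepsilon f)Q]$ at $\varepsilon=0$, so it lies in $\mathfrak M_k$ and annihilates $f$. Thus $M=0$ on $H_F$. Since $\Delta$ annihilates constants,
\[
\sqrt N\,T[\hat P_N](\phi)=\sqrt N\,\Delta(\Pi\phi)+o_P(1),
\]
where $\Pi$ is the projection on $H_{\geq k}$, applied to each coordinate of $\phi$.

Define $Rf=\int\phi f\,dQ$ for $f\in H_{\geq k}$. Then $A_\I=R^*R$ by \eqref{embed}, and $\Pi\phi$ has covariance $RR^*$. As $h$ is bounded, the log likelihood ratio of the sample is $t\sqrt N\Delta(h)-t^2/2+o_P(1)$, which gives contiguity. By the central limit theorem in Hilbert space and Le Cam's third lemma \citep[Section 3.10]{VW}, under $P_N$ the vector $\sqrt N\,T[\hat P_N](\phi)$ converges to a Gaussian vector with mean $tRh$ and covariance $RR^*$. The singular value decomposition of $R$ identifies the law of its squared norm with that of $S(t)$.
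\end{proof}

\section{Partial transposes of Wishart matrices}\label{appwishart}

\begin{proof}[Proof of Lemma \ref{wishart}]
We use the moment method, as in \citet{Montanaro}. For even $p$, with subscripts taken modulo $p$,
\[
\Tr Y^p=\sum\prod_{s=1}^p g_{i_sj_{s+1}l_s}\,g_{i_{s+1}j_sl_s}.
\]
Label the $2p$ factors $s^+$ and $s^-$ in the order shown. The indices $i$, $j$ and $l$ pair them as $\{(s+1)^+,s^-\}$, $\{s^+,(s+1)^-\}$ and $\{s^+,s^-\}$, respectively. For two pairings, let $\ell(\tau,\tau')$ be the number of cycles in their union. It is at most $2$ for any two of these three.

Rename the dimensions $a_1,a_2,a_3$ so that $a_3$ is the smallest, and call their pairings $\tau_1,\tau_2,\tau_3$. Wick's formula gives
\[
\Ex\Tr Y^p=\sum_\varpi a_1^{\ell_1}a_2^{\ell_2}a_3^{\ell_3},\qquad\ell_i=\ell(\varpi,\tau_i),
\]
where $\varpi$ runs over all pairings. The functions on the $2p$ labels that are constant on the pairs of $\tau$ form a $p$-dimensional space $\mathcal F_\tau$, and $\ell(\tau,\tau')=\dim(\mathcal F_\tau\cap\mathcal F_{\tau'})$. Counting dimensions inside $\mathcal F_\varpi$ gives $\ell_i+\ell_j\leq p+2$ for $i\neq j$.

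Put $x_i=L/a_i\geq1$ and $m=\lceil x_3\rceil$. Then $x_1x_2x_3=L$ and $L^{1/3}\leq m\leq2x_3$, and
\[
a_1^{\ell_1}a_2^{\ell_2}a_3^{\ell_3}=x_1^{\ell_2+\ell_3}x_2^{\ell_1+\ell_3}x_3^{\ell_1+\ell_2}\leq(x_1x_2)^{p+2}\,m^{\ell_1+\ell_2}.
\]
Let $M$ be an $m\times m$ standard Gaussian matrix. Contract $2p$ copies of $M$, the rows along $\tau_1$ and the columns along $\tau_2$. By Wick's formula, the result has expectation $\sum_\varpi m^{\ell_1+\ell_2}$. It is also a product of at most two traces of powers of $MM^\top$, of total degree $p$. By \eqref{gauss},
\[
\sum_\varpi m^{\ell_1+\ell_2}\leq m^2\,\Ex\|M\|^{2p}\leq m^2\big(C(m+p)\big)^p .
\]
Choose $p$ even with $10\log L\leq p<10\log L+2$, so that $p\leq32m$. Then $\Ex\Tr Y^p\leq(C_1L)^{p+2}$ for an absolute constant $C_1$. Markov's inequality gives
\[
\Pr(\|Y\|>eC_1L)\leq(C_1L)^2e^{-p}\leq C_1^2L^{-8}.\qedhere
\]
\end{proof}

\end{document}
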